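# A Dimension-Dependent Memory Threshold for Time-Varying Multivariate Causal Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$-dimensional causal processes with infinite memory, an $s$-Hölder parameter curve ($s\ge1$) and an unknown innovation law. The existing general theory needs the influence of lag $j$ to decay faster than $j^{-3/2}$ for constant parameters, and faster than $j^{-3}$ for simultaneous confidence bands. We determine what decay is really needed, under contraction, smoothness and identification conditions and more than $6+3/s$ moments. If the influence is $O(j^{-1-\gamma})$, the minimax rate in the least favourable model is $T^{-\min\{s/(2s+1),\,\gamma+1/m\}}$ up to logarithms, in the supremum norm away from the start of the sample. For constant parameters and $m\ge3$, every such model can be estimated uniformly at rate $\sqrt T$ if and only if $\gamma\ge 1/2-1/m$. For $m\le2$, any nonincreasing summable bound on the influences suffices for rate-optimal curve estimation and for asymptotically exact bands for linear combinations of the coefficients, outside a shrinking initial segment. The upper bounds are attained by a quasi-maximum-likelihood estimator that simulates the unobserved past.

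## 1 Introduction

Vector autoregressions, multivariate ARCH models and their hybrids are recursions in which the conditional mean and scale may depend on the whole past. Gao, Peng, Wu and Yan (2022), henceforth GPWY, let the parameter of such a recursion drift:
$$
x_t=\mu(z_{t-1};\theta_t)+H(z_{t-1};\theta_t)\varepsilon_t,\qquad z_{t-1}=(x_{t-1},x_{t-2},\ldots),\qquad t\le T. \tag{1.1}
$$
Here $x_t\in\mathbb R^m$, the functions $\mu$ and $H$ are known, and the $\varepsilon_t$ are i.i.d. with unknown law $P$. With $\tau_t=t/T$, the parameter is $\theta_t=\theta(\tau_t)\in\mathbb R^d$ for $t\ge1$ and $\theta_t=\theta(0)$ for $t\le0$. Only $x_1,\ldots,x_T$ are observed.

For the process to exist, it is enough that the Lipschitz coefficients of the lags have a small sum (Doukhan and Wintenberger, 2008). Statistical theory has asked for much more. For constant parameters, Bardet and Wintenberger (2009) assume decay faster than $j^{-3/2}$, and the same exponent appears in the ARCH($\infty$) limit theory of Robinson and Zaffaroni (2006). For time-varying parameters, Bardet, Doukhan and Wintenberger (2022) assume summability against $j\log j$. GPWY, who extend the simultaneous inference of Karmakar, Richter and Wu (2022), need decay faster than $j^{-2}$ for pointwise inference and faster than $j^{-3}$ for bands. These conditions exclude simple models.

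**Example 1.** The hyperbolic autoregression $x_t=\theta_t+a\sum_{j\ge1}j^{-1-\gamma}x_{t-j}+\varepsilon_t$, with $\gamma>0$ small.

**Example 2.** The hyperbolic volatility model with time-varying correlation matrix $\mathbf R$,
$$
x_t=\operatorname{diag}\Big\{c_0(\tau_t)+C(\tau_t)\sum_{j\ge1}j^{-1-\gamma(\tau_t)}\operatorname{abs}(x_{t-j})\Big\}\mathbf R^{1/2}(\tau_t)\varepsilon_t,
$$
where $\operatorname{abs}$ acts on each coordinate.

Is the gap between existence and inference a feature of the method or of the problem? The answer depends on the dimension. Under the assumptions of Section 2, we obtain four results.

1. The unobserved past may be replaced by an independent copy. The resulting errors in $\mu$ and $H$ are square summable over time, however slowly a monotone summable bound on the coefficients decays.
2. A quasi-maximum-likelihood estimator (QMLE) that simulates such a copy imitates the oracle that sees the infinite past. For $m\le2$ it gives optimal curve estimates and asymptotically exact bands with no rate of decay at all.
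3. For $m\ge3$ and coefficients $O(j^{-1-\gamma})$, the estimator has an extra error $T^{-\gamma-1/m}$ away from the start of the sample. There is a fixed model in which no estimator avoids this error, up to logarithms.
4. For constant parameters and $m\ge3$, the exact decay exponent for uniform $\sqrt T$-estimation throughout the class is $3/2-1/m$. The classical exponent $3/2$ is its limit as $m\to\infty$.

The dimension enters because the remote past acts on the present as an almost constant shift. This shift is a Lipschitz functional of $P$ in the Wasserstein distance. Such functionals cannot in general be learned much faster than $T^{-1/m}$.

Several ingredients are borrowed. Filling in a presample goes back to the backcasting of Box and Jenkins (1970), and Baillie, Bollerslev and Mikkelsen (1996) use the sample variance for this purpose. Alternating simulation and estimation resembles stochastic EM (Celeux and Diebolt, 1985), although we do not sample from a conditional law. Wasserstein analysis of resampling is due to Bickel and Freedman (1981). We use the dependence measure of Wu (2005) and martingale tail bounds like those of Liu and Lin (2009). The lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999). It is related to lower bounds for support size (Wu and Yang, 2019) and for Wasserstein distances (Niles-Weed and Rigollet, 2022).

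Section 2 states the results and Section 3 concludes. Appendix A proves the main results, and Appendix B contains the supporting lemmas.

We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_r$ for the $L^r$ norm, and $\nabla$ for the derivative in the parameter. The distance $W_1(P,P')$ is the infimum of $E|\varepsilon-\varepsilon'|$ over couplings of $P$ and $P'$. The letters $M$ and $c$ denote positive constants that may change from line to line, and $T$ is always sufficiently large. For a given model, all constants and all $O_P$ and $o_P$ terms are uniform over the pairs $(\theta(\cdot),P)$ that satisfy the assumptions with the same constants.

## 2 Estimation and Asymptotics

### 2.1 Approximating the Past

Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior, and write $F=(\mu,H)$.

**Assumption 1.**

1. $E\varepsilon_t=0$, $E\varepsilon_t\varepsilon_t^\top=I_m$ and $\|\varepsilon_t\|_r\le M$ for some $r>6$.
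2. There is a positive, nonincreasing, summable sequence $\{\chi_j\}$ with the following properties. For sequences with $|z|_\chi:=\sum_j\chi_j|z_j|<\infty$, the map $F(z;\cdot)$ is twice continuously differentiable on $\Theta$, $|H^{-1}(z;\vartheta)|\le M$, and
$$
|\nabla^kF(z;\vartheta)-\nabla^kF(z';\vartheta)|\le|z-z'|_\chi\qquad(k=0,1,2),
$$
$$
|\nabla^2F(z;\vartheta)-\nabla^2F(z;\vartheta')|\le M(1+|z|_\chi)|\vartheta-\vartheta'|.
$$
3. Let $\alpha_j(\vartheta)$ and $\beta_j(\vartheta)$ be the Lipschitz constants of $\mu(\cdot;\vartheta)$ and $H(\cdot;\vartheta)$ in their $j$th argument. Then $\sum_j\{\alpha_j(\vartheta)+\|\varepsilon_t\|_r\beta_j(\vartheta)\}\le\rho<1$ on $\Theta$.

These are conditions of the type used by GPWY, with the decay rates removed. The tail sum
$$
A(x)=\sum_{j\ge x}\chi_j
$$
may tend to zero arbitrarily slowly.

**Proposition 2.1.** *Let Assumption 1 hold. For every parameter sequence in $\Theta$, (1.1) has a unique causal solution that is bounded in $L^r$, and $\sup_t\|x_t\|_r\le M$. If $\theta(\cdot)$ is Lipschitz, there is a summable sequence $\{\delta_k\}_{k\ge0}$, nonincreasing and at least $\chi_k$ for $k\ge1$, such that:*

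1. *replacing $\varepsilon_{t-k}$ by an independent copy changes $x_t$ by at most $M\delta_k$ in $L^r$;*
2. *the solution $x'$ for any other parameter sequence $\{\theta'_t\}\subset\Theta$ satisfies $\|x_t-x'_t\|_r\le M\sum_k\delta_k|\theta_{t-k}-\theta'_{t-k}|$.*

*If $\chi_j=O(j^{-1-\gamma})$, then $\delta_k=O(k^{-1-\gamma})$.*

For a candidate past $y=(y_0,y_{-1},\ldots)$, put $z_{t-1}[y]=(x_{t-1},\ldots,x_1,y_0,y_{-1},\ldots)$. We measure its error at date $t$ by
$$
\Delta_t(y)=\max_{k=0,1}\sup_{\vartheta\in\Theta}\big|\nabla^kF(z_{t-1}[y];\vartheta)-\nabla^kF(z_{t-1};\vartheta)\big|.
$$
For the usual choice $y=0$, this can be of order $A(t)$. A past with the right law does much better, even if it is unrelated to the true one.

**Proposition 2.2.** *Let Assumption 1 hold and let $\theta(\cdot)$ be Lipschitz. Let $y^\circ$ have the law of $z_0$ and be independent of $\{\varepsilon_t\}$. Then $\|\Delta_t(y^\circ)\|_r\le d_t$ for a sequence, not depending on $T$, with $d_t\le Mt^{-1/2}$ and $\sum_{t\ge1}d_t^2<\infty$.*

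### 2.2 Estimation

The Gaussian contrast is
$$
\ell(x,z;\vartheta)=-\tfrac12\big|H^{-1}(z;\vartheta)\{x-\mu(z;\vartheta)\}\big|^2-\log|\det H(z;\vartheta)|.
$$
Let $\tilde\ell(\tau,\vartheta)$ be this contrast evaluated along the stationary solution with constant parameter $\theta(\tau)$. Define
$$
Q(\tau,\vartheta)=E\tilde\ell(\tau,\vartheta),\qquad \Sigma(\tau)=E\nabla^2\tilde\ell(\tau,\theta(\tau)),\qquad\Omega(\tau)=\operatorname{Var}\nabla\tilde\ell(\tau,\theta(\tau)).
$$

**Assumption 2.**

1. The curve $\theta(\cdot)$ lies in a Hölder ball of order $s\ge1$ and stays in $\Theta$ at distance at least $c$ from its boundary.
2. For all $\tau$ and $\vartheta$, $Q(\tau,\theta(\tau))-Q(\tau,\vartheta)\ge c|\vartheta-\theta(\tau)|^2$ and $\Omega(\tau)\ge cI_d$.

The second part is a quantitative form of identification and nonsingular information. Set
$$
p=\lceil s\rceil-1,\qquad b=(\log T/T)^{1/(2s+1)},\qquad\psi_T=b^s=\{\log T/(Tb)\}^{1/2}.
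$$

**Assumption 3.** The kernel $K$ is a Lipschitz density, positive on $(-1,1)$ and zero elsewhere. We have $r>6+3/s$, and the bandwidth satisfies $T^{-\kappa}\le h\le b$ for a fixed $\kappa$ with
$$
1/(2s+1)<\kappa<\min\{1/2,\,1-6/r\}.
$$

For $s=3$ this requires $r>7$, as do Theorem 2.2 and Corollary 2.1 of GPWY taken together.

Let $\Pi$ be the compact convex set of polynomials $\pi:[-1,1]\to\Theta$ of degree at most $p$, identified with their coefficient vectors. For $\tau\in[h,1-h]$, put $u_t=(\tau_t-\tau)/h$. Let $\hat\pi_\tau(y)$ be a measurable maximizer over $\Pi$ of
$$
\mathcal L_\tau(\pi;y)=\frac1{Th}\sum_{t=1}^TK(u_t)\,\ell\big(x_t,z_{t-1}[y];\pi(u_t)\big).
$$
For $\tau\in[0,1]$, let $\bar\tau$ be the nearest point of $[h,1-h]$. Define $\hat\theta_h(\tau;y)$ as the value of $\hat\pi_{\bar\tau}(y)$ at $(\tau-\bar\tau)/h$. The infeasible oracle is $\hat\theta^o(\tau)=\hat\theta_h(\tau;z_0)$.

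Our estimator starts from $y^{(0)}=0$ and repeats the following steps for $k=0,\ldots,R$, where $R=\lceil\log T\rceil$.

**Step 1.** Compute $\hat\theta_b(\cdot;y^{(k)})$ and the residuals $\check\varepsilon_t=H^{-1}(x_t-\mu)$, with $\mu$ and $H$ evaluated at $z_{t-1}[y^{(k)}]$ and $\hat\theta_b(\tau_t;y^{(k)})$.

**Step 2.** Multiply the residuals by $\min\{1,\sqrt m/(T^{-1}\sum_t|\check\varepsilon_t|)\}$. Call their empirical law $\hat P(y^{(k)})$.

**Step 3.** Using fresh random numbers, draw $y^{(k+1)}$ from the stationary solution of (1.1) with parameter $\hat\theta_b(0;y^{(k)})$ and innovation law $\hat P(y^{(k)})$.

Since $\sqrt m\le\|\varepsilon_t\|_r$, the recursion in Step 3 contracts in $L^1$, so it is well defined. Finally, set
$$
\hat y=y^{(R+1)},\qquad\hat\theta(\tau)=\hat\theta_h(\tau;\hat y).
$$
Under polynomial decay, a finite simulation suffices; see the remark after the proof of Lemma B.4.

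Let $w_T=T^{-1/2}$ for $m=1$, $w_T=T^{-1/2}\log T$ for $m=2$, and $w_T=T^{-1/m}$ for $m\ge3$.

**Theorem 2.1.** *Let Assumptions 1–3 hold, and let $\underline\tau\in[2h,1/2]$ possibly depend on $T$.*

1. *The distance to the oracle satisfies*
$$
\sup_{\tau\in[\underline\tau,1]}|\hat\theta(\tau)-\hat\theta^o(\tau)|=O_P\Big\{\frac{(h/\underline\tau)^{1/4}}{\sqrt{Th}}+A(T\underline\tau/2)(\psi_T+w_T)\Big\}.
$$
2. *If $h=b$, then*
$$
\sup_{\tau\in[\underline\tau,1]}|\hat\theta(\tau)-\theta(\tau)|=O_P\{\psi_T+A(T\underline\tau/2)w_T\},\qquad\sup_{\tau\in[0,1]}|\hat\theta(\tau)-\theta(\tau)|=O_P(\psi_T+w_T).
$$

For $m\le2$ we have $w_T=o(\psi_T)$. The rate of nonparametric regression is then attained on all of $[0,1]$.

If the parameter is known to be constant, replace every local fit by the maximizer over $\Theta$ of $T^{-1}\sum_t\ell(x_t,z_{t-1}[y];\vartheta)$. Write $\bar A_T=T^{-1}\sum_{t\le T}A(t)$, which tends to zero.

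**Theorem 2.2.** *Let $\theta$ be constant and let Assumptions 1 and 2 hold. Then*
$$
\hat\theta-\hat\theta^o=o_P(T^{-1/2})+O_P(\bar A_Tw_T),\qquad\hat\theta^o-\theta=O_P(T^{-1/2}).
$$
*Moreover, $\sqrt T(\hat\theta-\theta)\to_DN(0,\Sigma^{-1}\Omega\Sigma^{-1})$ if $m=1$, or if $m\ge2$ and $\chi_j=O(j^{-1-\gamma})$ with $\gamma>1/2-1/m$.*

### 2.3 Inference

Write $\mathsf m_i=H^{-1}\partial_i\mu$ and $\mathsf H_i=H^{-1}\partial_iH$, where $\partial_i=\partial/\partial\vartheta_i$. Let $\mathcal I(z;\vartheta)$ be the matrix with entries
$$
\mathcal I_{ij}=\mathsf m_i^\top\mathsf m_j+\operatorname{tr}\{\mathsf H_i(\mathsf H_j+\mathsf H_j^\top)\}.
$$
Evaluating the summands at $x_t$, $z_{t-1}[\hat y]$ and $\hat\theta(\tau)$, set
$$
\hat\Sigma(\tau)=-\frac1{Th}\sum_tK(u_t)\mathcal I,\qquad\hat\Omega(\tau)=\frac1{Th}\sum_tK(u_t)\nabla\ell\,\nabla\ell^\top.
$$
For a fixed nonzero $\mathbf c\in\mathbb R^d$, let $\hat\sigma^2(\tau)=\mathbf c^\top\hat\Sigma^{-1}(\tau)\hat\Omega(\tau)\hat\Sigma^{-1}(\tau)\mathbf c$.

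Let $\mathbf p(u)=(1,u,\ldots,u^p)^\top$ and $D_K=\int K\mathbf p\mathbf p^\top$. The equivalent kernel $K^*(u)$ is the first entry of $D_K^{-1}\mathbf p(u)K(u)$. For i.i.d. standard normal $v_t$, put
$$
V(\tau)=\frac1{Th}\sum_tK^*(u_t)v_t.
$$
Let $q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\sup_{\tau\in\mathcal T}|V(\tau)|$, where $\mathcal T=[\underline\tau,1-h]$. This Gaussian calibration follows Zhou and Wu (2010) and GPWY.

**Theorem 2.3.** *Let Assumptions 1–3 hold with $h=T^{-\kappa}$. Suppose that $\underline\tau\le1/2$, that $h(\log T)^2/\underline\tau\to0$, and that*
$$
\sqrt{Th\log T}\,A(T\underline\tau/2)\,w_T\to0. \tag{2.1}
$$
*Then, for every $\alpha\in(0,1)$,*
$$
\Pr\big\{|\mathbf c^\top\hat\theta(\tau)-\mathbf c^\top\theta(\tau)|\le q_{1-\alpha}\hat\sigma(\tau)\ \text{for all }\tau\in\mathcal T\big\}\to1-\alpha.
$$
*For every fixed $\tau$ that eventually lies in $\mathcal T$,*
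$$
\sqrt{Th}\{\hat\theta(\tau)-\theta(\tau)\}\to_DN\Big(0,\ \Sigma^{-1}(\tau)\Omega(\tau)\Sigma^{-1}(\tau)\int (K^*)^2\Big).
$$

Condition (2.1) always holds for $m\le2$. For $m\ge3$, fixed $\underline\tau$ and $\chi_j=O(j^{-1-\gamma})$, it holds when $\gamma+1/m>(1-\kappa)/2$. Unlike the band of GPWY, ours covers one linear combination at a time and starts a logarithmic factor later than $h$.

### 2.4 The Lower Bound

Let $\mathcal P$ be the set of laws on $\mathbb R^m$ with mean zero, identity covariance, and a $C^\infty$ density that equals the standard normal density outside $[0,1]^m$. Every moment is bounded on $\mathcal P$. No common bound is imposed on the derivatives of the densities.

**Theorem 2.4.** *Fix $m\ge1$ and $\gamma>0$, and put $\nu=\gamma+1/m$. There is a model, not depending on $T$, with $\Theta=[-2,2]$, $H=I_m$ and $\chi_j=O(j^{-1-\gamma})$, that satisfies Assumptions 1 and 2.2 uniformly over $P\in\mathcal P$ and has the following properties. The infima are over all estimators, including randomized ones.*

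1. *For constant parameters,*
$$
\liminf_{T\to\infty}\inf_{\check\theta}\sup_{|\theta|\le1,\ P\in\mathcal P}\Pr\big\{|\check\theta-\theta|\ge cT^{-\nu}(\log T)^{-2\nu-5/2}\big\}\ge\tfrac12.
$$
2. *For Gaussian innovations, fixed $\underline\tau\le1/2$, and curves in a Hölder ball of order $s$ centred at zero,*
$$
\liminf_{T\to\infty}\inf_{\check\theta}\sup_{\theta(\cdot)}\Pr\Big\{\sup_{\tau\in[\underline\tau,1]}|\check\theta(\tau)-\theta(\tau)|\ge c\psi_T\Big\}>0.
$$

Constant curves are smooth, so part 1 also applies to curve estimation. Combining Theorems 2.1, 2.2 and 2.4 gives the thresholds.

**Corollary 2.1.** *Consider the models satisfying Assumptions 1 and 2 with $\chi_j=O(j^{-1-\gamma})$, $\gamma>0$.*

1. *Let $r>6+3/s$ and fix $\underline\tau\in(0,1/2]$. In each model, the curve can be estimated on $[\underline\tau,1]$ with supremum error $O_P(\psi_T+T^{-\gamma-1/m})$. In some model this is minimax, up to a power of $\log T$ in the second term.*
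2. *Let $m\ge3$. Every model admits a uniformly $\sqrt T$-consistent estimator of a constant parameter if and only if $\gamma\ge1/2-1/m$.*

The exponent in (2.1) is sharp as well. If $\gamma+1/m<(1-\kappa)/2$, the centre of a band of width $O_P\{(\log T/(Th))^{1/2}\}$ with uniform coverage above $1/2$ would contradict Theorem 2.4.

### 2.5 Examples

**Example 1 (continued).** Let $m=1$, $a>0$ and $a\sum_jj^{-1-\gamma}<1$. The gap in Assumption 2.2 is $|\vartheta-\theta(\tau)|^2/2$, and $\Omega=1$. Our results therefore apply for every $\gamma>0$.

Zero padding behaves differently. Take $\theta$ constant and nonzero. The zero-padded QMLE differs from the oracle by a kernel average of $a\sum_{j\ge t}j^{-1-\gamma}x_{t-j}$. At a fixed $\tau\in(0,1)$, this average has mean asymptotic to $a\gamma^{-1}(T\tau)^{-\gamma}Ex_0$ and standard deviation $O(T^{-1/2-\gamma})$. With $h=T^{-1/5}$, its error dominates the sampling error whenever $\gamma<2/5$. A change of estimator is thus necessary.

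**Example 2 (continued).** Suppose that on $\Theta$ the entries of $c_0$ and the eigenvalues of $\mathbf R$ are bounded away from zero, $C$ is nonnegative, and $\gamma\ge\gamma_0>0$. Differentiation in $\gamma$ only produces powers of $\log j$. Hence Assumption 1.2 holds with $\chi_j=Mj^{-1-\gamma'}$ for any $\gamma'\in(0,\gamma_0)$. For two markets, and under the remaining assumptions, Theorem 2.3 gives a band for the correlation curve however small $\gamma_0$ is.

## 3 Conclusions

Under our regularity conditions, a monotone summable memory bound suffices for inference on parameter curves in dimensions one and two. From dimension three on, memory and ignorance of the innovation law together can force an error $T^{-\gamma-1/m}$, up to logarithms.

This is a worst case over models, and particular models may be easier. We have not determined the exact logarithmic factor or the effect of uniform smoothness of the innovation density, and we have not studied finite-sample performance.

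## Appendix A

### A.1 Technical Tools

**(T1) Martingales in $L^a$ spaces.** Let $\mathbb B$ be a closed subspace of a separable $L^a$ space, $2\le a<\infty$. For $r\ge2$, $\mathbb B$-valued martingale differences satisfy $\|\sum_kD_k\|_r\le M(\sum_k\|D_k\|_r^2)^{1/2}$ (Pinelis, 1994, Theorem 4.1).

Suppose $G$ is a $\mathbb B$-valued function of independent variables $\omega,\varepsilon_0,\varepsilon_{-1},\ldots$, and $G^{(k)}$ is obtained by resampling $\varepsilon_{-k}$. Revealing the innovations one at a time gives
$$
\|G-E(G\mid\omega)\|_r\le M\Big(\sum_{k\ge0}\|G-G^{(k)}\|_r^2\Big)^{1/2}. \tag{A.1}
$$
We use this for $\mathbb R^m$ and for the Sobolev space $W^{2,d+2}(\Theta)$. The latter embeds continuously in $C^1(\Theta)$ by Morrey's inequality.

**(T2) Empirical measures.** The empirical law $P_T$ of $\varepsilon_1,\ldots,\varepsilon_T$ satisfies $EW_1(P_T,P)\le Mw_T$ under Assumption 1.1 (Fournier and Guillin, 2015, Theorem 1).

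**(T3) Skorokhod embedding.** A square-integrable martingale with differences $X_t$ can be realized as $W(\mathsf T_n)$, where $W$ is a Brownian motion and $\mathsf T_n=\sum_{t\le n}\mathsf t_t$ with $\mathsf t_t\ge0$. The variables $\mathsf t_t-X_t^2$ are martingale differences, and $E\mathsf t_t^q\le ME|X_t|^{2q}$ for $q\ge1$ (Hall and Heyde, 1980, Theorem A.1).

**(T4) Anti-concentration.** Let $Z$ be the supremum of the absolute value of a separable centred Gaussian process with unit variances. Then $\Pr(|Z-x|\le\epsilon)\le4\epsilon(EZ+1)$ for all $x$ (Chernozhukov, Chetverikov and Kato, 2014, Corollary 2.1).

**Derivatives of the contrast.** With $e=H^{-1}(x-\mu)$, we have
$$
\partial_i\ell=e^\top\mathsf m_i+e^\top\mathsf H_ie-\operatorname{tr}\mathsf H_i,\qquad\partial_ie=-\mathsf m_i-\mathsf H_ie. \tag{A.2}
$$
Both $H^{-1}$ and $\log|\det H|$ are Lipschitz in $H$ on the set $\{|H^{-1}|\le M\}$.

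Put $U=1+|x|+|z|_\chi$. For $k\le2$, it follows that $|\nabla^k\ell|\le MU^{k+2}$ and that $\nabla^k\ell$ has Lipschitz constant $MU^{k+3}$ in $\vartheta$. Also,
$$
|\nabla^k\ell(x,z;\vartheta)-\nabla^k\ell(x',z';\vartheta)|\le M(U+U')^{k+2}(|x-x'|+|z-z'|_\chi). \tag{A.3}
$$

Write $U_t=1+|x_t|+|z_{t-1}|_\chi$ and $\ell_t(\vartheta)=\ell(x_t,z_{t-1};\vartheta)$. Formula (A.2) involves only $F$ and $\nabla F$. Hence, for $k=0,1$,
$$
|\nabla^k\ell(x_t,z_{t-1}[y];\vartheta)-\nabla^k\ell_t(\vartheta)|\le M\{U_t^3\Delta_t(y)+\Delta_t^4(y)\}. \tag{A.4}
$$
Finally, let
$$
\xi_t=\nabla\ell_t(\theta_t),\qquad\Omega_t=E\xi_t\xi_t^\top,\qquad\Sigma_t=E\nabla^2\ell_t(\theta_t),\qquad\mathcal I_t=\mathcal I(z_{t-1};\theta_t).
$$
By (A.2), the $\xi_t$ are martingale differences and $\Sigma_t=-E\mathcal I_t$.

### A.2 Proofs of the Main Results

**Proof of Proposition 2.1.** Put $a_j(\vartheta)=\alpha_j(\vartheta)+\|\varepsilon_t\|_r\beta_j(\vartheta)$. The right side of (1.1) is a $\rho$-contraction on causal sequences with norm $\sup_t\|\cdot\|_r$. This gives existence, uniqueness and the moment bound.

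Let $\mathsf A$ be the strictly lower triangular matrix with $\mathsf A(t,t-j)=a_j(\theta_t)$. Its row sums are at most $\rho$. Assumption 1.2 with $k=0,1$ gives
$$
a_j(\vartheta)\le M\chi_j,\qquad|a_j(\vartheta)-a_j(\vartheta')|\le M\chi_j|\vartheta-\vartheta'|.
$$
So the column sums are at most $\rho+M\sum_j\chi_j\min(1,j/T)$, which is below $\rho_1=(1+\rho)/2$ for large $T$.

A path of $n$ steps from $t$ to $t-k$ has a step of length at least $k/n$. Bound that step by $M\chi_{\lceil k/n\rceil}$, the preceding steps by row sums, and the following steps by column sums. This yields
$$
\sum_{n\ge1}\mathsf A^n(t,t-k)\le M\sum_{n\ge1}n\rho_1^{n-1}\chi_{\lceil k/n\rceil}=:\delta_k.
$$
Take $M\ge1$ and $\delta_0=1$. The sequence is summable because $\sum_k\chi_{\lceil k/n\rceil}=n\sum_j\chi_j$. Its other stated properties are immediate from the formula.

By iteration, a bounded nonnegative sequence with $D_t\le f_t+\sum_ja_j(\theta_t)D_{t-j}$ and $f_t\geq 0$ satisfies
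$$
D_t\le\sum_k\delta_kf_{t-k}. \tag{A.5}
$$
Apply this to $D_u=\|x_u-x_u'\|_r$. For part 1 take $f_u=M1\{u=t-k\}$, and for part 2 take $f_u=M|\theta_u-\theta_u'|$. ∎

**Proof of Proposition 2.2.** Let $\bar\delta_t=(\sum_{k\ge t}\delta_k^2)^{1/2}$. Monotonicity and summability give $\chi_k\le\delta_k\le M/k$. Therefore
$$
\bar\delta_t\le Mt^{-1/2},\qquad\sum_{t\ge1}\bar\delta_t^2=\sum_kk\delta_k^2<\infty.
$$

Let $x''$ solve (1.1) with the innovations at dates $t\le0$ replaced by fresh independent copies. For $u\ge1$, the variables $x_u$ and $x_u''$ have the same conditional law given $\varepsilon_1,\ldots,\varepsilon_u$. By (A.1), $\|x_u-x_u''\|_r\le M\bar\delta_u$. Replacing $x_1,\ldots,x_{t-1}$ by $x_1'',\ldots,x_{t-1}''$ in both terms of $\Delta_t(y^\circ)$ thus costs at most $M\sum_{j<t}\chi_j\bar\delta_{t-j}$ in $L^r$.

Now $x''$, $z_0$ and $y^\circ$ are independent. Regard
$$
G=F(x_{t-1}'',\ldots,x_1'',z_0;\cdot)
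$$
as an element of $W^{2,d+2}(\Theta)$, and define $G^\circ$ in the same way with $y^\circ$ in place of $z_0$. These two elements have the same conditional law given $x''$.

Resampling $\varepsilon_{-k}$ changes $G$ by at most $M\sum_{i=0}^k\chi_{t+i}\delta_{k-i}$ in $L^r$. By Young's inequality, the $\ell^2$ norm of these bounds over $k$ is at most $M\bar\delta_t$. So (A.1) gives $\|G-G^\circ\|_r\le M\bar\delta_t$. Morrey's inequality then gives
$$
\|\Delta_t(y^\circ)\|_r\le d_t:=M\Big(\bar\delta_t+\sum_{j<t}\chi_j\bar\delta_{t-j}\Big).
$$
This sequence is square summable by Young's inequality. Splitting the sum at $j=t/2$ shows that $d_t\le Mt^{-1/2}$. ∎

**Proof of Theorem 2.1.** The windows used for $\tau\ge\underline\tau$ contain only dates $t\ge t_*:=\lceil T\underline\tau/2\rceil$. At those dates, Lemma B.4 gives
$$
\Delta_t(\hat y)\le\Delta_t(y^\circ)+\Lambda_{t_*},\qquad\Lambda_{t_*}=O_P\{A(t_*)(\psi_T+w_T)\}.
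$$
By Proposition 2.2,
$$
X:=\Big\{\frac1{Th}\sum_{t=t_*}^T\Delta_t^4(y^\circ)\Big\}^{1/4}=O_P\{(Th\,t_*)^{-1/4}\}. \tag{A.6}
$$
Hölder's inequality and (B.1) bound $\mathcal D_\tau(\hat y)$ on all these windows by $M(X+\Lambda_{t_*}+X^4+\Lambda_{t_*}^4)$. Part 1 follows from Lemma B.3(2). Part 2 follows from part 1, Lemma B.3(1) and the last assertion of Lemma B.4. ∎

**Proof of Theorem 2.2.** Use Lemma B.1 with any $\lambda\in(6,\min\{r,7\})$. The proofs of Lemmas B.3 and B.4 apply with the single window $\{1,\ldots,T\}$, unit weights and $p=0$, and with $Th$ and $Tb$ replaced by $T$. There is no smoothing bias. The average score is $O_P(T^{-1/2})$ by orthogonality, so $\psi_T$ is replaced by $T^{-1/2}\le w_T$. We obtain
$$
\hat\theta^o-\theta=-\Sigma^{-1}\frac1T\sum_t\xi_t+o_P(T^{-1/2}),
$$
and, with probability tending to one,
$$
|\hat\theta-\hat\theta^o|\le\frac MT\sum_t\{U_t^3\Delta_t(y^\circ)+\Delta_t^4(y^\circ)+U_t^3\Lambda_t+\Lambda_t^4\}.
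$$
The first two terms contribute an expectation of at most $MT^{-1}\sum_{t\le T}d_t$. This is $o(T^{-1/2})$ because $\{d_t\}$ is square summable.

Given $\mathcal G$, the third term contributes at most $MGT^{-1}\sum_tU_t^3A(t)=O_P(w_T\bar A_T)$ in expectation. The fourth is smaller, since $\Lambda_t^4\le\Lambda_1^3\Lambda_t$ and $\Lambda_1=o_P(1)$.

In the stated cases, $\bar A_Tw_T=o(T^{-1/2})$. The central limit theorem for stationary ergodic martingale differences completes the proof. ∎

**Proof of Theorem 2.3.** Put
$$
\sigma_t^2=\mathbf c^\top\Sigma_t^{-1}\Omega_t\Sigma_t^{-1}\mathbf c,\qquad\mathbf c_t=-\Sigma_t^{-1}\mathbf c/\sigma_t,\qquad t(\tau)=\lceil T\tau\rceil.
$$
By Lemma B.1, $\sigma_t$ is bounded away from zero and infinity, and $|\mathbf c_t-\mathbf c_{t-1}|\le M/T$.

Since $\kappa>1/(2s+1)$, we have $\sqrt{Th}(h^s+\psi_T)=O(T^{-c})$. Theorem 2.1(1) and Lemma B.3(1) give, uniformly on $\mathcal T$,
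$$
\frac{\mathbf c^\top\{\hat\theta(\tau)-\theta(\tau)\}}{\sigma_{t(\tau)}}=\frac1{Th}\sum_tK^*(u_t)\mathbf c_{t(\tau)}^\top\xi_t+o_P\{(Th\log T)^{-1/2}\}.
$$
The weights $K^*(u_t)(\mathbf c_t-\mathbf c_{t(\tau)})$ have supremum and total variation $O(h)$, and $\max_n|\sum_{t\le n}\xi_t|=O_P(\sqrt T)$. By summation by parts, replacing $\mathbf c_{t(\tau)}$ by $\mathbf c_t$ costs $O_P(T^{-1/2})$. Lemma B.2 and another summation by parts then give
$$
\sup_{\tau\in\mathcal T}\Big|\frac{\mathbf c^\top\{\hat\theta(\tau)-\theta(\tau)\}}{\sigma_{t(\tau)}}-V(\tau)\Big|=o_P\{(Th\log T)^{-1/2}\}. \tag{A.7}
$$
The pointwise limit follows from Lemma B.1(3) and the Cramér–Wold device.

We next replace $\sigma_{t(\tau)}$ by $\hat\sigma(\tau)$. By (A.6) and Lemma B.4, $\max_{t\ge t_*}\Delta_t(\hat y)=O_P(T^{-c})$. Also, $|\hat\theta(\tau)-\theta_t|=O_P(T^{-c})$ uniformly over $\tau\in\mathcal T$ and $|u_t|\le1$.

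When $\Delta_t(\hat y)\le1$, the matrices averaged in $\hat\Omega$ and $-\hat\Sigma$ differ from $\xi_t\xi_t^\top$ and $\mathcal I_t$ by at most
$$
MU_t^6\big[\Delta_t(\hat y)+\min\{1,U_t|\hat\theta(\tau)-\theta_t|\}\big]\le MU_t^\lambda\big[\Delta_t(\hat y)+|\hat\theta(\tau)-\theta_t|^{\lambda-6}\big].
$$
Here $\lambda\in(6,7)$ is fixed in Appendix B. Lemma B.1 and (B.1) now give $\sup_{\mathcal T}|\hat\sigma(\tau)-\sigma_{t(\tau)}|=O_P(T^{-c})$. So (A.7) also holds with $\hat\sigma(\tau)$.

Finally, $Th\operatorname{Var}V(\tau)=\int(K^*)^2+O\{1/(Th)\}$. As in the proof of Lemma B.2, $E\sup_{\mathcal T}\sqrt{Th}|V|\le M\sqrt{\log T}$. Apply (T4) to the standardized process. It shows that an error $o_P\{(Th\log T)^{-1/2}\}$ changes the coverage probability by $o(1)$. ∎

**Proof of Theorem 2.4.**

*Step 1: the model.* For $N$ points of $\mathbb R^m$, let $\mathcal V_N$ be the volume of the union of the axis-parallel cubes of volume $1/N$ centred at them. Then $0\le\mathcal V_N\le1$. Moving one point by $v$ changes $\mathcal V_N$ by at most
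$$
\min\{1/N,\ \sqrt m\,N^{-1+1/m}|v|\}. \tag{A.8}
$$
With $N$ running through $1,2,4,\ldots$, define
$$
\Phi(\eta_1,\eta_2,\ldots)=c_1\sum_NN^{-\nu}\mathcal V_N(\eta_N,\ldots,\eta_{2N-1}).
$$
This function is invariant under a common translation of its arguments. For $N\le j<2N$, its $j$th Lipschitz constant is at most $a_j=c_1\sqrt m\,N^{-1-\gamma}$. Choose $c_1$ so that $\sum_ja_j\le1/3$ and $0\le\Phi\le1$.

Let $e_1$ be the first unit vector. For any sequence $z$, the system
$$
f_j=\Phi(z_{j+1}-f_{j+1}e_1,\ z_{j+2}-f_{j+2}e_1,\ldots),\qquad j\ge0,
$$
has a unique bounded solution, by contraction. Set
$$
\mu(z;\vartheta)=\{\vartheta+f_0(z)\}e_1,\qquad H=I_m.
$$
Iterating the Lipschitz inequality shows that the Lipschitz coefficients of $f_0$ are at most $\sum_{n\ge1}a^{*n}$, where $*$ denotes convolution. Their sum is at most $1/2$. By the path argument in Proposition 2.1, the $j$th coefficient is at most $\sum_nn3^{1-n}a_{\lceil j/n\rceil}=O(j^{-1-\gamma})$.

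Thus Assumption 1 holds. Assumption 2.2 holds with gap $|\vartheta-\theta(\tau)|^2/2$ and $\Omega=1$. Substitution shows that the solution of (1.1) is
$$
x_t=\eta_t+\Phi(\eta_{t-1},\eta_{t-2},\ldots)e_1,\qquad\eta_t=\theta_te_1+\varepsilon_t. \tag{A.9}
$$

For part 2, restrict to curves vanishing on $[0,\underline\tau]$. By (A.9), the sample is then a randomized function of a Gaussian regression sample. The minimax supremum error in that regression is at least $c\psi_T$ with probability bounded away from zero (Tsybakov, 2009, Section 2.6.2). This proves part 2.

From now on $\theta$ is constant. Translation invariance gives
$$
x_t=\varepsilon_t+\{\theta+\Phi(\varepsilon_{t-1},\varepsilon_{t-2},\ldots)\}e_1.
$$
Write $\Phi=\Phi^{\rm near}+\Phi^{\rm far}$, according as $N<T$ or $N\ge T$.

*Step 2: two priors.* Let $L=\lceil\log T\rceil$, and let $X+L$ be Binomial$(2L,1/2)$. Let $\mathsf Q_0$ and $\mathsf Q_1$ be the laws of $B=X^2$ given that $X$ is even and odd, respectively. Both are supported in $[0,L^2]$. We use the identity
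$$
\sum_{k=-L}^L(-1)^k\binom{2L}{L+k}e^{ikx}=4^L\sin^{2L}(x/2).
$$
The right side vanishes to order $2L$ at zero. Hence $\mathsf Q_0$ and $\mathsf Q_1$ have the same moments of orders less than $L$.

Put $\Gamma(a)=E_0e^{-aB}-E_1e^{-aB}$. For $a\ge0$, take $x=\sqrt{2a}\,Z$ with $Z$ standard normal. This gives $\Gamma(a)=2E\sin^{2L}(\sqrt{a/2}\,Z)$. Consequently,
$$
\Gamma(a)\ge0\ \ (a\ge0),\qquad\Gamma(1)\ge cL^{-1/2},\qquad|\Gamma(a)|\le2e/L!\ \ (|a|\le L^{-2}). \tag{A.10}
$$
The second bound comes from the event $|Z-\pi/\sqrt2|\le L^{-1/2}$. The third comes from Taylor's formula and the matching moments.

Let $\varphi$ be the standard normal density on $\mathbb R^m$, let $\varphi_*$ be its minimum on $[0,1]^m$, and let $\varsigma=c_2L^{-2/m}$. For small $c_2$, there is a $C^\infty$ function $g$ supported in $[1/4,3/4]^m$ such that:

- $g=1$ on a cube of side $\varsigma$;
- $-\varphi_*/(2L^2)\le g\le1$;
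- $g$ is orthogonal to all polynomials of degree at most two;
- its derivatives of order $k\le2$ are bounded by $M\varsigma^{-k}$.

To construct it, start from a nonnegative plateau function of width $O(\varsigma)$. Its moments are $O(\varsigma^m)$. Cancel them using fixed smooth functions that are dual to the monomials of degree at most two and are supported away from the plateau function.

Partition $[0,1]^m$ into $S=\omega^{-m}\asymp T$ cells of side $\omega=1/\lfloor T^{1/m}/2\rfloor$, with lower corners $o_i$. For $\mathbf B\in[0,L^2]^S$, set
$$
p_{\mathbf B}(x)=\varphi(x)+\sum_{i=1}^SB_i\,g\{(x-o_i)/\omega\}.
$$
This is the density of a law $P_{\mathbf B}\in\mathcal P$. Each cell has probability at most $1/S$. Since $p_{\mathbf B}\ge\varphi/2$,
$$
\sup_x|\partial^2\log p_{\mathbf B}(x)/\partial x_1^2|\le ML^4(\varsigma\omega)^{-2}\le ML^8T^{2/m}. \tag{A.11}
$$
Under prior $j\in\{0,1\}$, the $B_i$ are i.i.d. with law $\mathsf Q_j$. We pair $P_{\mathbf B}$ with the parameter
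$$
\theta_{\mathbf B}=-E_{P_{\mathbf B}}\Phi^{\rm far}\in[-1,0].
$$

*Step 3: the parameters are separated.* Let a bar denote the average over the cube of volume $1/N$ centred at $x$. Then
$$
E_{P_{\mathbf B}}\mathcal V_N=\int\big[1-\{1-\bar p_{\mathbf B}(x)/N\}^N\big]dx.
$$
For $N\ge T$, that cube has side at most $\omega/2$. So $\bar p_{\mathbf B}=\bar\varphi$ outside $[0,1]^m$. In cell $i$ we have $\bar p_{\mathbf B}=\bar\varphi+B_i\bar g$, where $\bar g\in[-L^{-2},1]$ is the average of the rescaled bump.

Since $|(1-a/N)^N-e^{-a}|\le M/N$ for $0\le a\le N$,
$$
(E_1-E_0)E_{P_{\mathbf B}}\mathcal V_N=\int_{[0,1]^m}e^{-\bar\varphi}\,\Gamma(\bar g)\,dx+O(1/N).
$$
By (A.10), this is at least $-M/T$ for every $N\ge T$.

Now take the smallest dyadic $N$ with $N^{-1/m}\le\varsigma\omega/2$. It is of order $TL^2$. For this $N$, we have $\bar g=1$ on a set of volume at least $(\varsigma/2)^m$, so the difference is at least $cL^{-5/2}$.

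Summing over $N$, the two prior means of $\theta_{\mathbf B}$ differ by at least $4\epsilon_T$, where
$$
\epsilon_T=cT^{-\nu}L^{-2\nu-5/2}.
$$
Moreover, $\theta_{\mathbf B}$ is a constant plus $S$ independent terms, each bounded by $MT^{-\nu}/S$. Its prior variance is therefore $O(T^{-2\nu-1})=o(\epsilon_T^2)$.

*Step 4: reduction to an i.i.d. sample.* Under $(\theta_{\mathbf B},P_{\mathbf B})$,
$$
x_t=\varepsilon_t+\{\Phi^{\rm near}(\varepsilon_{t-1},\ldots)+\zeta_t\}e_1,
$$
where $\zeta_t$ is the centred far term. By (A.8) and the Efron–Stein inequality, $\operatorname{Var}\mathcal V_N\le1/N$. Hence $\|\zeta_t\|_2\le MT^{-\nu-1/2}$.

Put $\varepsilon_t'=\varepsilon_t$ for $t\le0$, and define recursively
$$
\varepsilon_t'=x_t-\Phi^{\rm near}(\varepsilon_{t-1}',\ldots)e_1,\qquad1\le t\le T.
$$
The sample is a function of $(\varepsilon_t')_{-2T<t\le T}$, and this function does not depend on $\mathbf B$.

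Further, $\varepsilon_t'=\varepsilon_t+D_te_1$, where $D_t$ is predictable and $|D_t|\le|\zeta_t|+\sum_{j<t}a_j|D_{t-j}|$. Therefore $\|D_t\|_2\le MT^{-\nu-1/2}$, and the two innovation sequences generate the same filtration.

By the chain rule, the Kullback–Leibler divergence of the law of $(\varepsilon_t')_{t\le T}$ from the i.i.d. law is
$$
\sum_{t=1}^TE\{\log p_{\mathbf B}(\varepsilon_t)-\log p_{\mathbf B}(\varepsilon_t+D_te_1)\}.
$$
In the Taylor expansion of each summand, the linear term has mean zero. By (A.11), the sum is at most
$$
ML^8T^{2/m}\cdot T\cdot T^{-2\nu-1}=ML^8T^{-2\gamma}\to0.
$$
By Pinsker's inequality, we may treat the sample as a fixed function of $3T$ i.i.d. draws from $P_{\mathbf B}$. The total variation error is $o(1)$, uniformly in $\mathbf B$.

*Step 5: the mixtures are indistinguishable.* The mixture density of the $3T$ draws factorizes over the cells. The factor for cell $i$ is the prior mean of a polynomial in $B_i$, whose degree is at most the number of draws in that cell. The two mixture densities therefore coincide whenever every cell contains fewer than $L$ draws.

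Under either mixture, the complementary event has probability at most $S(3T/S)^L/L!\to0$. So the two laws of the sample are at total variation distance $o(1)$, and the two error probabilities of any test sum to at least $1-o(1)$.

Given an estimator, choose the prior whose mean is nearer to it. By Step 3, this test errs only if $|\check\theta-\theta_{\mathbf B}|\ge\epsilon_T$, apart from events of vanishing probability. Part 1 follows. ∎

## Appendix B

### B.1 Preliminary Lemmas

Assumptions 1–3 are in force. Fix $\lambda\in(6,7)$ with $\lambda/r<1-\kappa$, and put $q=\min\{2,r/\lambda\}>1$. Then $T^{1/q}/(Th)=O(T^{-c})$. Lemmas B.1–B.3 apply in particular with $h=b$.

**Lemma B.1.** *Let $Y_t$ be $U_t^\lambda$, or $\ell_t(\vartheta)$ for a fixed $\vartheta$, or an entry of $\nabla^2\ell_t(\theta_t)$, $\mathcal I_t$ or $\xi_t\xi_t^\top$. Let $\tilde Y(\tau)$ be its stationary version at $\theta(\tau)$. Then:*

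1. *$\|\max_{n\le T}|\sum_{t\le n}c_t(Y_t-EY_t)|\|_q\le MT^{1/q}$ for bounded deterministic $c_t$;*
2. *$|EY_t-EY_{t-1}|\le M/T$;*
3. *$\sup_{|\tau_t-\tau|\le b}|EY_t-E\tilde Y(\tau)|\to0$.*

Assumption 2.2 and part 3 give $-\Sigma_t\ge cI_d$ and $\Omega_t\ge cI_d$. Part 1 gives, with probability tending to one,
$$
\sup_\tau\frac1{Th}\sum_{|u_t|\le1}U_t^\lambda\le M. \tag{B.1}
$$

**Lemma B.2.** *Let $\mathbf c_t$ be bounded deterministic vectors with $\mathbf c_t^\top\Omega_t\mathbf c_t=1$. On an extended probability space, there are i.i.d. standard normal $v_t$ with*
$$
\max_{n\le T}\Big|\sum_{t\le n}(\mathbf c_t^\top\xi_t-v_t)\Big|=O_P(T^{-c}\sqrt{Th}).
$$
*Moreover, $Z_\tau=(Th)^{-1}\sum_tK(u_t)\mathbf p(u_t)\otimes\xi_t$ satisfies $\sup_\tau|Z_\tau|=O_P\{(\log T/(Th))^{1/2}\}$.*

For a candidate past $y$, define
$$
\mathcal D_\tau(y)=\frac1{Th}\sum_{1\le t\le T,\ |u_t|\le1}\{U_t^3\Delta_t(y)+\Delta_t^4(y)\}.
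$$

**Lemma B.3.**

1. *We have $\sup_{[0,1]}|\hat\theta^o-\theta|=O_P\{h^s+(\log T/(Th))^{1/2}\}$. Uniformly on $[h,1-h]$,*
$$
\hat\theta^o(\tau)-\theta(\tau)=-\Sigma_{\lceil T\tau\rceil}^{-1}\frac1{Th}\sum_tK^*(u_t)\xi_t+O_P\{h^s+T^{-c}(Th)^{-1/2}\}.
$$
2. *With probability tending to one, simultaneously for all $y$ and all $\tau\in[h,1-h]$,*
$$
|\hat\pi_\tau(y)-\hat\pi_\tau(z_0)|\le M\min\{1,\mathcal D_\tau(y)\}.
$$

**Lemma B.4.** *On an extended probability space, there are a past $y^\circ$ as in Proposition 2.2, a $\sigma$-field $\mathcal G$ containing all the $\varepsilon_t$, and a nonnegative nonincreasing random sequence $\Lambda_t$, such that*
$$
\Delta_t(\hat y)\le\Delta_t(y^\circ)+\Lambda_t,\qquad E(\Lambda_t\mid\mathcal G)\le MA(t)G.
$$
*Here $G$ is $\mathcal G$-measurable and $G=O_P(\psi_T+w_T)$. In addition, $\sup_{[0,1]}|\hat\theta_b(\cdot;\hat y)-\theta|=O_P(\psi_T+w_T)$.*

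### B.2 Proofs of the Preliminary Lemmas

**Proof of Lemma B.1.** Let a prime denote either resampling $\varepsilon_{t-k}$ for some $k\ge1$, or changing the parameter sequence. In every case, $\|Y_t\|_q\le M$ and
$$
\|Y_t-Y_t'\|_q\le M\Big(\|x_t-x_t'\|_r+\sum_j\chi_j\|x_{t-j}-x_{t-j}'\|_r+|\theta_t-\theta_t'|\Big). \tag{B.2}
$$
Except for $\xi_t\xi_t^\top$, this follows from the polynomial bounds of Section A.1 and Hölder's inequality, since $\lambda q\le r$.

For $\xi_t\xi_t^\top$, use (A.2) with $e=\varepsilon_t$. The coefficients $\mathsf m_i$ and $\mathsf H_i$ are independent of $\varepsilon_t$, and their increments in $L^{r/2}$ are bounded by the right side of (B.2). So the same holds for $\xi_t$ in $L^{r/2}$, and for $\xi_t\xi_t^\top$ in $L^{r/4}$.

For part 1, let $\mathcal P_u=E(\cdot\mid\varepsilon_u,\varepsilon_{u-1},\ldots)-E(\cdot\mid\varepsilon_{u-1},\ldots)$. Jensen's inequality, (B.2) and Proposition 2.1 give
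$$
\|\mathcal P_{t-k}Y_t\|_q\le M\{\delta_k+(\chi*\delta)_k\},
$$
which is summable in $k$. For each $k$, apply the Doob and Burkholder inequalities to the martingale $\sum_{t\le n}c_t\mathcal P_{t-k}Y_t$. Then sum over $k$.

For part 2, take $\theta_u'=\theta_{u-1}$. Then $Y_t'$ has the law of $Y_{t-1}$, and (B.2) is $O(1/T)$ by Proposition 2.1.

For part 3, take $\theta_u'\equiv\theta(\tau)$. Then $\|x_{t-j}-x_{t-j}'\|_r\le M\sum_k\delta_k\min\{1,b+(j+k)/T\}$. Dominated convergence in (B.2) finishes the proof. ∎

**Proof of Lemma B.2.** Embed $X_t=\mathbf c_t^\top\xi_t$ by (T3). Since $2q\le r/2$, the martingale $\mathsf T_n-\sum_{t\le n}X_t^2$ has maximum $O_P(T^{1/q})$. By Lemma B.1(1), so does $\sum_{t\le n}(X_t^2-1)$.

The modulus of continuity of Brownian motion gives
$$
\max_{n\le T}|W(\mathsf T_n)-W(n)|=O_P\{(T^{1/q}\log T)^{1/2}\}.
$$
This proves the first claim, with $v_t=W(t)-W(t-1)$.

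Apply the first claim to each standardized coordinate of $\xi_t$. The weights $K(u_t)u_t^j\Omega_{t,ii}^{1/2}$ have bounded variation. So each entry of $Z_\tau$ is uniformly within $O_P\{T^{-c}(Th)^{-1/2}\}$ of a Gaussian sum with variance $O\{1/(Th)\}$.

That sum is Lipschitz in $\tau$ with constant $Mh^{-2}\max_t|v_t|$. The Gaussian maximal inequality on a grid of mesh $T^{-3}$ bounds its expected supremum by $M\{\log T/(Th)\}^{1/2}$. ∎

**Proof of Lemma B.3.** Write $\mathcal L_\tau^o=\mathcal L_\tau(\cdot;z_0)$, and work on the event (B.1). Let $\pi_\tau\in\Pi$ be the Taylor polynomial of $u\mapsto\theta(\tau+hu)$. Then $|\pi_\tau(u_t)-\theta_t|\le Mh^s$ on the window.

Approximate each $\pi\in\Pi$ within $\epsilon$ by a step function on a fixed partition, with values in a finite net of $\Theta$. This changes $\mathcal L_\tau^o$ by at most $M\epsilon$. Apply Lemma B.1(1), Lemma B.1(3) and summation by parts to each step. Letting $\epsilon\to0$ gives
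$$
\sup_{\tau,\pi}\Big|\mathcal L_\tau^o(\pi)-\int K(u)Q(\tau,\pi(u))\,du\Big|=o_P(1).
$$
By Assumption 2.2 and the equivalence of norms on polynomials,
$$
\mathcal L_\tau^o(\pi_\tau)-\mathcal L_\tau^o(\pi)\ge c|\pi-\pi_\tau|^2-o_P(1)\quad\text{uniformly}. \tag{B.3}
$$

The Lipschitz bounds in $\vartheta$ and Lemma B.1(1)–(2) also give, uniformly,
$$
|\nabla\mathcal L_\tau^o(\pi_\tau)-Z_\tau|\le Mh^s,\qquad|\nabla^2\mathcal L_\tau^o(\pi)-D_K\otimes\Sigma_{\lceil T\tau\rceil}|\le M|\pi-\pi_\tau|+O_P(T^{-c}). \tag{B.4}
$$
Hence, with probability tending to one, $-\nabla^2\mathcal L_\tau^o\ge cI$ for all $\tau$ on a ball of fixed radius about $\pi_\tau$. The ball can be chosen inside $\Pi$, and by (B.3) the oracle maximizer lies in its interior.

Expand the oracle's first-order condition and use (B.4) and Lemma B.2. This gives first the rate, and then the representation, in part 1.

For part 2, (A.4) shows that $\mathcal L_\tau(\cdot;y)$ and its gradient are uniformly within $M\mathcal D_\tau(y)$ of their oracle versions. Suppose $\mathcal D_\tau(y)$ is below a small fixed constant. Then (B.3) places $\hat\pi_\tau(y)$ in the interior of the same ball. Its first-order condition gives $|\nabla\mathcal L_\tau^o(\hat\pi_\tau(y))|\le M\mathcal D_\tau(y)$, and strong concavity proves the claim. For larger $\mathcal D_\tau(y)$, the claim holds because $\Pi$ is bounded. ∎

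**Proof of Lemma B.4.** All windows in this proof have bandwidth $b$. Put $n=Tb$, $l=\lceil\sqrt n\rceil$, and
$$
\mathcal D(y)=\min\{1,\sup_\tau\mathcal D_\tau(y)\},\qquad G(y)=|\hat\theta_b(0;y)-\theta(0)|+W_1(\hat P(y),P).
$$
Fix $\epsilon>0$. There is an event $\mathcal E$, determined by $\{\varepsilon_t\}$ and of probability at least $1-\epsilon$, on which (B.1) and Lemma B.3(2) hold, and
$$
\sup_{[0,1]}|\hat\theta_b(\cdot;z_0)-\theta|\le M\psi_T,\qquad W_1(P_T,P)\le Mw_T,\qquad\sum_{t\le l}U_t^3\le Ml.
$$
Constants in statements about $\mathcal E$ may depend on $\epsilon$.

*Step 1: a good past gives a good fitted model.* On $\mathcal E$, for every $y$,
$$
\sup_{[0,1]}|\hat\theta_b(\cdot;y)-\theta|\le M\{\mathcal D(y)+\psi_T\}. \tag{B.5}
$$
Let hats denote fitted values at date $t$. Then $\check\varepsilon_t-\varepsilon_t=\hat H^{-1}\{\mu-\hat\mu+(H-\hat H)\varepsilon_t\}$, and $|\varepsilon_t|\le MU_t$. Therefore
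$$
|\check\varepsilon_t-\varepsilon_t|\le MU_t\Delta_t(y)+MU_t^2|\hat\theta_b(\tau_t;y)-\theta_t|.
$$
The sample is covered by $O(1/b)$ windows. So, if $\mathcal D(y)<1$, the empirical law $\check P$ of the residuals satisfies $W_1(\check P,P)\le M\{\mathcal D(y)+\psi_T+w_T\}$.

Rescaling moves $\check P$ by at most $(T^{-1}\sum_t|\check\varepsilon_t|-\sqrt m)_+$. This is at most $W_1(\check P,P)$, since $E|\varepsilon_t|\le\sqrt m$. Also, $G(y)\le\operatorname{diam}\Theta+2\sqrt m$ always. Hence, on $\mathcal E$ and for every $y$,
$$
G(y)\le M\{\mathcal D(y)+\psi_T+w_T\}. \tag{B.6}
$$

*Step 2: coupling the simulation.* Let $\mathcal G_k$ be generated by $\{\varepsilon_t\}$ and $y^{(0)},\ldots,y^{(k)}$. Conditionally on $\mathcal G_k$, take i.i.d. pairs $(\varepsilon_t^*,\varepsilon_t^\circ)$, $t\le0$, from an optimal $W_1$-coupling of $\hat P(y^{(k)})$ and $P$. The coupling can be chosen measurably (Villani, 2009, Corollary 5.22).

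Generate $y'=y^{(k+1)}$ from $\varepsilon^*$. Generate $y^\circ$ from $\varepsilon^\circ$ with parameter $\theta(0)$. The conditional law of $y^\circ$ is the law of $z_0$, so $y^\circ$ is independent of $\mathcal G_k$.

In the recursion for $y'$, change first the past, then the parameter, and then the innovation. Conditional stationarity gives
$$
E(|y_0'-y_0^\circ|\mid\mathcal G_k)\le\rho E(|y_0'-y_0^\circ|\mid\mathcal G_k)+MG(y^{(k)}).
$$
Set $\Lambda_t=\sum_{i\ge0}\chi_{t+i}|y_{-i}'-y_{-i}^\circ|$. This sequence is nonincreasing, and
$$
\Delta_t(y')\le\Delta_t(y^\circ)+\Lambda_t,\qquad E(\Lambda_t\mid\mathcal G_k)\le MA(t)G(y^{(k)}). \tag{B.7}
$$

*Step 3: each round contracts the error.* Let $\Xi^2=\sum_{t\le T}\Delta_t^2(y^\circ)$. By Proposition 2.2, $E\Xi^2\le M$. On $\mathcal E$, sums over any window satisfy
$$
\frac1n\sum U_t^3\Delta_t(y^\circ)\le Mn^{-1/2}\Xi,\qquad\min\Big\{1,\frac1n\sum\Delta_t^4(y^\circ)\Big\}\le n^{-1/2}\Xi^2.
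$$
These bounds use the Cauchy–Schwarz inequality and $\min(1,a)\le a^{1/2}$.

For the terms in $\Lambda_t$, split the sums at $t=l$ and use $\min(1,a)\le a^{1/4}$:
$$
\frac1n\sum U_t^3\Lambda_t+\min\Big\{1,\frac1n\sum\Lambda_t^4\Big\}\le M(n^{-1/8}\Lambda_1+\Lambda_l).
$$

Let $\mathsf e_k=E\{\mathcal D(y^{(k)})1_{\mathcal E}\}$. Since $\mathcal E\in\mathcal G_k$ and $n^{-1/2}\le\psi_T$, (B.6) and (B.7) give
$$
\mathsf e_{k+1}\le M\psi_T+M\{n^{-1/8}+A(l)\}(\mathsf e_k+\psi_T+w_T).
$$
The factor in braces tends to zero, and $M$ does not depend on $k$. So $\mathsf e_k\le e^{-k}+M(\psi_T+w_T)$ for all $k$.

Take $\mathcal G=\mathcal G_R$ and $G=G(y^{(R)})$. Since $\epsilon$ was arbitrary, the lemma follows from (B.5)–(B.7). ∎

**Remark.** Suppose $\chi_j=O(j^{-1-\gamma})$, and each simulation starts from zeros at date $-N$. Apply (A.5) with the constant parameter used in the simulation. It shows that the truncation adds $O(N^{-\gamma})$ to the bound on $E(\Lambda_t\mid\mathcal G_k)$ in (B.7). Theorems 2.1–2.3 therefore remain valid with a finite simulation of length $N\ge T^{1/\gamma}$.
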